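# Wigner-Smith matrix of a weakly disordered wire and the Gram matrix of the wave function

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wave is reflected by an $N$-channel wire of length $L$, closed at one end, whose potential is an isotropic Gaussian white noise, real symmetric or complex Hermitian. Grabsch and Texier found that, at weak disorder, a symmetrised Wigner-Smith time delay matrix is distributed as an exponential functional of a matrix Brownian motion. We give a short proof of this result, as a limit in law at fixed $N$ and fixed ratio of $L$ to the localisation length. The proof follows one matrix, $Y=\Psi^\dagger\Psi+\Psi'^\dagger\Psi'/k^2$, where $\Psi$ is the Dirichlet solution at energy $k^2$. Itô's formula shows that $Y$ is a Brownian motion with drift on positive matrices, up to rapidly oscillating terms. The argument covers every symmetrisation that commutes with rotations of the channels. In the complex case this includes the unsymmetrised matrix, for which the representation was a conjecture. We also recover the stochastic differential equation in $L$, and prove the real and complex matrix Dufresne identities with one exponential martingale.

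## 1. Introduction

The time that a wave spends in a complex medium can be read from the energy dependence of the scattering matrix $\mathcal S(\varepsilon)$. The relevant object is the Wigner-Smith matrix [1, 2]

$$\mathcal Q=-\mathrm i\,\mathcal S^\dagger\partial_\varepsilon\mathcal S, \tag{1}$$

whose eigenvalues are the proper time delays (see the review [3]). For chaotic cavities their distribution was found by Brouwer, Frahm and Beenakker [4], who worked with the symmetrised matrix $\mathcal Q_s=\mathcal S^{1/2}\mathcal Q\,\mathcal S^{-1/2}$.

In a disordered wire the statistics are governed by localisation. For one channel and weak disorder, the time delay is an exponential functional of a Brownian motion (BM) [5, 6, 7]:

$$\mathcal Q\overset{\text{(law)}}{=}2\tau_\xi\int_0^{L/\xi}\mathrm ds\;\mathrm e^{-2s+2B(s)} . \tag{2}$$

Here $\xi$ is the localisation length and $\tau_\xi$ is the time of free flight over the distance $\xi$. Dufresne's identity [8] then gives an inverse Gamma law for $L\to\infty$. For $N$ channels and $L\to\infty$, Beenakker and Brouwer [9] obtained a Laguerre distribution for the inverse proper times.

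Grabsch and Texier [10] extended (2) to $N$ channels. They start from coupled nonlinear stochastic differential equations (SDE) for $\mathcal S$ and $\mathcal Q$ and replace the potential by three effective noises. They then factorise $\mathcal S$ by means of two further SDE, and decouple the system by passing to the Itô convention and back. Their final equation was later met in the continuum limit of a matrix Kesten recursion [11]. More recently, Fyodorov [12] has studied the stationary state of the same wire at arbitrary energy. We know of no other derivation of the finite length representation.

Section 2 of [10] also sketches a more direct route, modelled on [7], through the envelope of the wave function. The equation for the envelope is postulated there, its coefficients are fitted to the known Lyapunov spectrum, and a slowly varying unitary factor is left uncontrolled. The outcome is therefore stated as a conjecture. The purpose of this article is to turn that route into a proof. The useful variable is the *Gram matrix* of the solutions. It contains no unitary factor, it determines the proper times at weak disorder, and its SDE takes a few lines to compute.

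### 1.1. The model

Let $\mathbb F=\mathbb R$ for $\beta=1$ and $\mathbb F=\mathbb C$ for $\beta=2$. We denote by $\mathcal H$ the Hermitian $N\times N$ matrices over $\mathbb F$, and by $\mathcal P$ the positive definite ones. A *rotation* is an element of $\mathrm O(N)$ for $\beta=1$ and of $\mathrm U(N)$ for $\beta=2$. We write $M^{-\dagger}=(M^\dagger)^{-1}$, and $\langle\cdot\rangle$ is the expectation.

The normalised BM in $\mathcal H$ is defined by

$$\mathrm dB_{ab}\,\mathrm dB_{cd}^*=\Big[\tfrac\beta2\,\delta_{ac}\delta_{bd}+\big(1-\tfrac\beta2\big)\delta_{ad}\delta_{bc}\Big]\mathrm dt, \tag{3}$$

and $\eta=B'$ is the corresponding white noise. The law of $B$ is invariant under conjugation by rotations. For $H\in\mathcal H$, Eq. (3) gives

$$\big(\operatorname{tr}\{H\,\mathrm dB\}\big)^2=\operatorname{tr}\{H^2\}\,\mathrm dt,\qquad \mathrm dB^2=\mu\,\mathbf 1\,\mathrm dt,\qquad \mu=1+\tfrac\beta2(N-1). \tag{4}$$

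The wire is described by

$$-\psi''+V\psi=\varepsilon\psi\quad\text{on }\mathbb R^+,\qquad \psi(0)=0,\qquad\varepsilon=k^2, \tag{5}$$

with $V=\sqrt\sigma\,\eta$ on $[0,L]$ and $V=0$ beyond. On $[0,L]$ this is a linear differential equation with continuous coefficients for the pair $(\psi,\psi'-\sqrt\sigma B\psi)$. Its solutions are therefore defined sample by sample, and are $C^1$ in $x$ and smooth in $\varepsilon$. In particular, the Itô and Stratonovich readings of (5) agree.

The matrix $\mathcal S$ is defined by the $N\times N$ solution $\chi$ of (5) such that

$$\chi(x)=\mathrm e^{-\mathrm ik(x-L)}\,\mathbf 1+\mathrm e^{\mathrm ik(x-L)}\,\mathcal S\qquad\text{for }x\ge L. \tag{6}$$

The scales of the problem are

$$\xi=\frac{8k^2}{\sigma},\qquad \tau_\xi=\frac{\xi}{2k},\qquad \lambda=k\xi,\qquad t=\frac L\xi . \tag{7}$$

The *weak disorder limit* is $\lambda\to\infty$ with $N$ and $t$ fixed.

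### 1.2. Main results

For real $\nu$, let $\Lambda_\nu$ be the invertible matrix process defined by

$$\partial_t\Lambda_\nu=(-\nu+\eta)\,\Lambda_\nu\quad\text{(Stratonovich)},\qquad\Lambda_\nu(0)=\mathbf 1. \tag{8}$$

Following [10], we symmetrise $\mathcal Q$ through a factorisation of $\mathcal S$ into unitary matrices:

$$\mathcal S=\mathrm e^{2\mathrm ikL}\,\mathcal U_L\,\mathcal U_R,\qquad \mathcal U_L=\mathcal U_R^{\mathrm T}\ \text{ if }\beta=1,\qquad \widetilde{\mathcal Q}=\mathcal U_R\,\mathcal Q\,\mathcal U_R^\dagger . \tag{9}$$

We call the factorisation *covariant* if $\mathcal U_R$ is a measurable function of $V$ and, for each rotation $O$, the change $V\to OVO^\dagger$ turns $\mathcal U_R$ into $O\,\mathcal U_RO^\dagger$ almost surely. There are three examples of interest.

- $\mathcal U_R=\mathrm e^{-\mathrm ikL}\mathcal S^{1/2}$, with a fixed branch of the root, gives $\widetilde{\mathcal Q}=\mathcal Q_s$.
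- For $\beta=2$, the choice $\mathcal U_R=\mathbf 1$ gives $\widetilde{\mathcal Q}=\mathcal Q$.
- The choice of Grabsch and Texier is

$$\partial_L\,\mathcal U_R=\frac1{2\mathrm ik}\,\mathcal U_R\Big(V+\tfrac12\mathcal S^\dagger V+\tfrac12V\mathcal S\Big)\quad\text{(Stratonovich)},\qquad\mathcal U_R(0)=\mathrm i\,\mathbf 1. \tag{10}$$

Eq. (10) is Eq. (54) of [10], written in terms of the original potential, with an initial value that matches $\mathcal S(0)=-\mathbf 1$. Section 6 checks that it defines a covariant factorisation.

The following statements hold for all $N\ge1$ and $\beta\in\{1,2\}$.

**(A) Exponential functional.** *For every covariant factorisation and every fixed $t=L/\xi$,*

$$\boxed{\ \frac{\widetilde{\mathcal Q}}{2\tau_\xi}\ \xrightarrow[\lambda\to\infty]{\text{(law)}}\ \int_0^{L/\xi}\mathrm ds\;\Lambda_\mu(s)^\dagger\Lambda_\mu(s)\ } \tag{11}$$

**(B) Evolution with the length.** *For the factorisation (10) and $\lambda\to\infty$, the process $t\mapsto\widetilde{\mathcal Q}/(2\tau_\xi)$ converges in law, for the uniform topology on bounded intervals, to the solution of*

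$$\partial_tq=\mathbf 1-2\mu\,q+q\,\eta+\eta\,q\quad\text{(Stratonovich)},\qquad q(0)=0. \tag{12}$$

**(C) Matrix Dufresne identity.** *If $\nu>\beta(N-1)/2$, then*

$$\int_0^\infty\mathrm ds\;\Lambda_\nu^\dagger\Lambda_\nu\overset{\text{(law)}}{=}\Gamma^{-1},\qquad\text{where }\Gamma\in\mathcal P\text{ has density }\ c\,(\det\Gamma)^{\nu-\mu}\,\mathrm e^{-\frac12\operatorname{tr}\Gamma}. \tag{13}$$

Statement (A) for the choice (10) is the main result of [10], where (B) and (C) also appear. The extension to other factorisations proves the representation conjectured there for $\mathcal Q$ itself when $\beta=2$. For $\beta=1$ it gives the law of $\mathcal Q_s$ and of the eigenvalues of $\mathcal Q$. Letting $L/\xi\to\infty$ after $\lambda\to\infty$, statements (A) and (C) give the density $\propto\mathrm e^{-\frac12\operatorname{tr}\Gamma}$ for $\Gamma=2\tau_\xi\widetilde{\mathcal Q}^{-1}$, which is the law found in [9].

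Besides elementary stochastic calculus and weak convergence, we use two textbook theorems: uniqueness in the martingale problem for smooth coefficients, and the Wong-Zakai approximation. Each is stated where it is needed.

### 1.3. Outline

Section 2 introduces the Gram matrix and relates it to $\mathcal Q$. Section 3 contains the central computation. The oscillating terms are removed in Section 4, and (A) follows in Section 5. Section 6 proves (B). Section 7, which does not involve the wire, proves (C).

## 2. Wigner-Smith matrix and Gram matrix

Let $\Psi$ be the $N\times N$ solution of (5) with $\Psi(0)=0$ and $\Psi'(0)=k\mathbf 1$. Its entries lie in $\mathbb F$, and its values inside the disordered region do not depend on $L$. Put $u(t)=\Psi(\xi t)$ and $w(t)=\Psi'(\xi t)/k$. Since $\sigma\xi=8k^2$, Brownian scaling turns (5) into

$$\mathrm du=\lambda w\,\mathrm dt,\qquad \mathrm dw=-\lambda u\,\mathrm dt+\sqrt8\;\mathrm dB\,u, \tag{14}$$

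where $B$ is again a normalised BM.

By (14), the Wronskian $u^\dagger w-w^\dagger u$ is constant, hence zero. The outgoing and incoming amplitudes $A_\pm=w\pm\mathrm iu$ therefore have the same Gram matrix:

$$\boxed{\ Y=u^\dagger u+w^\dagger w=A_+^\dagger A_+=A_-^\dagger A_-\ } \tag{15}$$

A nonzero solution of (5) cannot vanish together with its derivative, so $Y\in\mathcal P$ and both $A_\pm$ are invertible. We also need the interference term

$$W=A_-^\dagger A_+,\qquad\text{which satisfies}\qquad 2u^\dagger u=Y-\tfrac12(W+W^\dagger),\qquad\|W\|\le\|Y\|. \tag{16}$$

For $x\ge L$ we have $2\mathrm i\,\Psi(x)=A_+(t)\,\mathrm e^{\mathrm ik(x-L)}-A_-(t)\,\mathrm e^{-\mathrm ik(x-L)}$. Comparison with (6) gives

$$\chi=-2\mathrm i\,\Psi\,A_-(t)^{-1},\qquad\mathcal S=-A_+A_-^{-1}. \tag{17}$$

The matrix $\mathcal S$ is unitary by (15). For $\beta=1$, complex conjugation exchanges $A_+$ and $A_-$, so $\overline{\mathcal S}=\mathcal S^{-1}$ and $\mathcal S$ is symmetric.

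Smith's relation [2] between the time delay and the norm of the scattering state, rederived in the Appendix, now takes the exact form

$$\frac{\mathcal Q}{2\tau_\xi}=A_-(t)^{-\dagger}\Big(\int_0^t2u^\dagger u\;\mathrm ds\Big)A_-(t)^{-1}+\frac{\mathrm i}{4\lambda}\big(\mathcal S-\mathcal S^\dagger\big). \tag{18}$$

## 3. Stochastic differential equation for the Gram matrix

Apply Itô's formula to $Y=u^\dagger u+w^\dagger w$. The terms proportional to $\lambda$ cancel, and (4) leaves

$$\mathrm dY=\sqrt8\,\big(u^\dagger\mathrm dB\,w+w^\dagger\mathrm dB\,u\big)+8\mu\,u^\dagger u\,\mathrm dt\qquad\text{(Itô)}.$$

For fixed $H\in\mathcal H$, the noise in $\mathrm d\operatorname{tr}\{HY\}$ is thus $\sqrt8\operatorname{tr}\{J\,\mathrm dB\}$, where

$$J=wHu^\dagger+uHw^\dagger=\frac1{2\mathrm i}\big(A_+HA_-^\dagger-A_-HA_+^\dagger\big)\in\mathcal H .$$

Its variance is $8\operatorname{tr}\{J^2\}\,\mathrm dt$. Expanding the square and using (15) and (16), we obtain

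$$\boxed{\begin{aligned}\text{drift of }Y&=4\mu\,Y-2\mu\,(W+W^\dagger),\\ \big(\mathrm d\operatorname{tr}\{HY\}\big)^2&=\Big[4\operatorname{tr}\{(HY)^2\}-4\operatorname{Re}\operatorname{tr}\{(HW)^2\}\Big]\mathrm dt .\end{aligned}} \tag{19}$$

The second line determines all covariations of the entries of $Y$, by polarisation.

We do the same for $P_\nu=\Lambda_\nu^\dagger\Lambda_\nu$. The Itô form of (8) is $\mathrm d\Lambda_\nu=[\mathrm dB+(\mu/2-\nu)\mathrm dt]\Lambda_\nu$, so

$$\mathrm dP_\nu=2\Lambda_\nu^\dagger\,\mathrm dB\,\Lambda_\nu+2(\mu-\nu)P_\nu\,\mathrm dt,\qquad\big(\mathrm d\operatorname{tr}\{HP_\nu\}\big)^2=4\operatorname{tr}\{(HP_\nu)^2\}\,\mathrm dt. \tag{20}$$

This is the BM with drift on positive matrices [13, 14, 15]. Its generator is that of the Itô equation $\mathrm dP=2P^{1/2}\mathrm dB\,P^{1/2}+2(\mu-\nu)P\,\mathrm dt$, whose coefficients are smooth on $\mathcal P$.

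Now take $\nu=-\mu$ and write

$$\Phi=\Lambda_{-\mu},\qquad\partial_t\Phi=(\mu+\eta)\,\Phi. \tag{21}$$

*Apart from the terms in $W$, the drift and covariations (19) are those of $\Phi^\dagger\Phi$.* Eq. (21) is the envelope equation postulated in [10]. It remains to show that $W$, which oscillates like $\mathrm e^{2\mathrm i\lambda t}$, does not contribute.

## 4. Removing the oscillating terms at weak disorder

This step is the classical averaging method [16]. Weak disorder limits of a similar kind have been proved for transfer matrices on a strip [17, 18]. We fix $T>0$, and call a family of processes indexed by $\lambda$ *tight* if its laws are tight in the space of continuous paths on $[0,T]$.

### 4.1. An averaging lemma

Let $h$ be continuous, $m\neq0$ and $\delta=2\pi/(|m|\lambda)$. Cutting the integral into periods gives

$$\sup_{t\le T}\Big\|\int_0^t\mathrm e^{\mathrm im\lambda s}h(s)\,\mathrm ds\Big\|\le T\sup_{|s-s'|\le\delta}\|h(s)-h(s')\|+\delta\,\sup_{s\le T}\|h(s)\|. \tag{22}$$

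If $h$ is a tight family, the right hand side tends to zero in probability as $\lambda\to\infty$.

Let $\mathcal G$ be the generator of an SDE with smooth coefficients on an open set $\mathcal D\subset\mathbb R^d$. A continuous process $X$ in $\mathbb R^d$ *solves the martingale problem* if

$$M_f(t)=f(X(t))-\int_0^t\mathcal Gf(X(s))\,\mathrm ds$$

is a martingale for every $f\in C_c^\infty(\mathcal D)$, where $f$ and $\mathcal Gf$ are extended by zero. The standard uniqueness theorem [19, Sections 4.6 and 5.3] says that a starting point in $\mathcal D$ determines the law of a solution up to its exit from any relatively compact open subset of $\mathcal D$. Hence, if one solution stays in $\mathcal D$, all solutions with the same starting point have its law.

**Lemma.** *Let $X^\infty$ be a solution that starts at $x_0$ and stays in $\mathcal D$. Let $X^\lambda$ be a tight family of adapted processes starting at $x_0$. Suppose that, for each $f$, the process $M_f$ built from $X^\lambda$ is a martingale plus a fixed finite number of integrals $\int_0^t\mathrm e^{\mathrm im\lambda s}h(s)\,\mathrm ds$, with $m$ a nonzero integer and $h$ tight and uniformly bounded. Then $X^\lambda\to X^\infty$ in law.*

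*Proof.* By (22) and bounded convergence, the integrals tend to zero in $L^1$. So for $s<t$, and any bounded continuous functional $g$ of the path up to time $s$,

$$\big\langle g(X^\lambda)\,[M_f(t)-M_f(s)]\big\rangle\longrightarrow0 .$$

The quantity averaged is a bounded continuous functional of the path. Every limit point of the tight family therefore solves the martingale problem, and has the law of $X^\infty$. ∎

### 4.2. Limit of the Gram matrix

By (14), the slow amplitudes $a_\pm=\mathrm e^{\mp\mathrm i\lambda t}A_\pm$ satisfy

$$\mathrm da_\pm=\sqrt8\,\mathrm e^{\mp\mathrm i\lambda t}\,\mathrm dB\,u,\qquad a_\pm(0)=\mathbf 1,\qquad 2\|u\|\le\|a_+\|+\|a_-\|. \tag{23}$$

The Burkholder and Gronwall inequalities give $\langle\|a_\pm(t)\|^4\rangle\le C$, and then $\langle\|a_\pm(t)-a_\pm(s)\|^4\rangle\le C|t-s|^2$ on $[0,T]$, with $C$ independent of $\lambda$. By Kolmogorov's criterion $a_\pm$ are tight. So are $Y=a_-^\dagger a_-$ and $\mathrm e^{-2\mathrm i\lambda t}W=a_-^\dagger a_+$.

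Take $f\in C_c^\infty(\mathcal P)$ and insert (19) in Itô's formula for $f(Y)$. The terms without $W$ give $\mathcal Gf(Y)$, where $\mathcal G$ is the generator of $\Phi^\dagger\Phi$. The others have the form $\mathrm e^{\mathrm im\lambda s}h(s)$ with $m=\pm2$ or $\pm4$. Here $h$ is a derivative of $f$ at $Y$, multiplied by one or two entries of $a_-^\dagger a_+$ or of its adjoint, so $h$ is tight. Since $\|W\|\le\|Y\|$ and $f$ has compact support, $h$ is uniformly bounded and the stochastic integral is a martingale. The lemma gives the convergence of processes

$$\boxed{\ Y\ \xrightarrow[\lambda\to\infty]{\text{(law)}}\ \Phi^\dagger\Phi\ } \tag{24}$$

## 5. The exponential functional

### 5.1. Eigenvalues

For a continuous path $F$ of invertible matrices, define

$$\mathcal I[F](t)=F(t)^{-\dagger}\Big(\int_0^tF^\dagger F\;\mathrm ds\Big)F(t)^{-1}.$$

By (22), $\int_0^tW\,\mathrm ds\to0$ in probability, uniformly on $[0,T]$. By (24), $\sup_{t\le T}\|A_-^{-1}\|^2=\sup_{t\le T}\|Y^{-1}\|$ stays bounded in probability. Inserting (16) in (18), we get

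$$\sup_{t\le T}\Big\|\frac{\mathcal Q}{2\tau_\xi}-\mathcal I[A_-](t)\Big\|\longrightarrow0\quad\text{in probability}. \tag{25}$$

For any continuous path $U$ of unitary matrices,

$$\mathcal I[UF](t)=U(t)\;\mathcal I[F](t)\;U(t)^\dagger. \tag{26}$$

Thus $\mathcal I[F]$ has the same eigenvalues as $\mathcal I[(F^\dagger F)^{1/2}]$, and they are continuous functionals of the path $F^\dagger F$ in $\mathcal P$. This is why no unitary factor has to be followed. By (24) and (25), the ordered eigenvalues of $\mathcal Q/(2\tau_\xi)$ converge in law to those of $\mathcal I[\Phi](t)$.

### 5.2. Reading the wire from its open end

Fix $t$, and for $0\le s\le t$ put

$$\widehat\Lambda(s)=\Phi(t-s)\Phi(t)^{-1},\qquad\widehat B(s)=B(t-s)-B(t).$$

Then $\widehat B$ is a normalised BM. If $B$ is replaced by its piecewise linear interpolation on a regular grid of $[0,t]$, the chain rule applied to (21) gives $\partial_s\widehat\Lambda=(-\mu+\widehat B')\widehat\Lambda$.

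The Wong-Zakai theorem [20, Section VI.7] states that solutions of a linear equation driven by these interpolations converge to the Stratonovich solution, uniformly in probability, as the mesh tends to zero. Applying it to both $B$ and $\widehat B$ shows that $\widehat\Lambda$ solves (8) with $\nu=\mu$ and noise $\widehat B'$. Hence

$$\mathcal I[\Phi](t)=\int_0^t\widehat\Lambda^\dagger\widehat\Lambda\;\mathrm ds\ \overset{\text{(law)}}{=}\ \int_0^t\Lambda_\mu^\dagger\Lambda_\mu\;\mathrm ds. \tag{27}$$

### 5.3. Eigenvectors

The matrix $\widetilde{\mathcal Q}$ is Hermitian and has the eigenvalues of $\mathcal Q$. For $\beta=1$, the expression $\widetilde{\mathcal Q}=-\mathrm i\,\mathrm e^{-2\mathrm ikL}\,\mathcal U_L^\dagger(\partial_\varepsilon\mathcal S)\,\mathcal U_R^\dagger$ shows that it is also symmetric. So both sides of (11) belong to $\mathcal H$.

Conjugating the noise by a rotation preserves its law and conjugates both sides of (11). For the left hand side this follows from covariance. Both sides therefore have rotation invariant laws.

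A matrix of $\mathcal H$ with an invariant law is distributed as $ODO^\dagger$, where $D$ is the diagonal matrix of its ordered eigenvalues and $O$ is an independent Haar rotation. Convergence of the eigenvalues thus implies convergence of the matrices. This proves (A). ∎

## 6. Evolution with the length of the wire

Statement (B) concerns the particular choice (10). We show that this choice selects a square root of $Y$ with Hermitian increments, so that the computation (19) can be used again. Up to Eq. (29), differentials are in the Stratonovich sense.

In the variable $t$, Eq. (10) and Eq. (23) read

$$\mathrm d\,\mathcal U_R=-\mathrm i\sqrt2\;\mathcal U_R\big(\mathrm dB+\tfrac12\mathcal S^\dagger\mathrm dB+\tfrac12\mathrm dB\,\mathcal S\big),\qquad\mathrm da_-=\mathrm i\sqrt2\;\mathrm dB\,(\mathbf 1+\mathcal S)\,a_-. \tag{28}$$

In the second equation we used $u=\frac{\mathrm i}2(\mathbf 1+\mathcal S)A_-$. It has no conversion term because $u$ is $C^1$. The bracket in the first equation is Hermitian, so $\mathcal U_R$ is unitary. It is covariant by uniqueness of the solution.

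Set $F=-\mathrm i\,\mathcal U_R\,a_-$. Then $F(0)=\mathbf 1$ and $F^\dagger F=Y$. Moreover

$$\mathrm dF\,F^{-1}=\frac{\mathrm i}{\sqrt2}\;\mathcal U_R\big(\mathrm dB\,\mathcal S-\mathcal S^\dagger\mathrm dB\big)\,\mathcal U_R^\dagger$$

is Hermitian. Therefore $\mathrm dY=2F^\dagger\mathrm dF$, that is,

$$\mathrm dF=\tfrac12F^{-\dagger}\,\mathrm dY\qquad\text{(Stratonovich)}. \tag{29}$$

For $\beta=1$, $Y$ is real, so $F$ is real by uniqueness in (29). It follows that $\mathcal U_R^{\mathrm T}=\overline{\mathcal U_R}^{\,-1}=\mathrm i\,a_+F^{-1}=\mathrm e^{-2\mathrm i\lambda t}\mathcal S\,\mathcal U_R^{-1}=\mathcal U_L$, as (9) requires.

We apply the lemma to $F$, with $\mathcal D=\mathrm{GL}_N(\mathbb F)$.

*Tightness.* By (14) and (17), the martingale part of $\mathrm d\mathcal S$ is $-\mathrm i\sqrt2\,(\mathbf 1+\mathcal S)\,\mathrm dB\,(\mathbf 1+\mathcal S)$. Since $\mathcal S$ and $\mathcal U_R$ are unitary, the Itô coefficients of $\mathcal U_R$ are bounded uniformly in $\lambda$. So $\mathcal U_R$ is tight, and hence so is $F$.

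*Generator.* Let $Y_i$ be the coordinates of $Y$ in a basis $(E_i)$ of $\mathcal H$, and let $D_i$ be the derivative along the vector field $F\mapsto\frac12F^{-\dagger}E_i$. For $f\in C_c^\infty(\mathcal D)$, Eq. (29) gives

$$\mathrm df(F)=\sum_iD_if(F)\,\mathrm dY_i+\tfrac12\sum_{i,j}D_iD_jf(F)\,\mathrm dY_i\,\mathrm dY_j\qquad\text{(Itô)}.$$

Insert (19). As in Section 4.2, the terms containing $W$ have the form required by the lemma. The other terms form the generator of $\Phi$. Indeed, from any starting point, $\mathrm d\Phi\,\Phi^{-1}$ is Hermitian by (21). So $\Phi$ also obeys (29), with $Y$ replaced by $\Phi^\dagger\Phi$, whose drift and covariations are (19) without $W$.

Thus $F\to\Phi$ in law. Since $F=-\mathrm i\,\mathrm e^{\mathrm i\lambda t}\,\mathcal U_RA_-$, Eqs. (25) and (26) show that $\widetilde{\mathcal Q}/(2\tau_\xi)-\mathcal I[F]\to0$ uniformly in probability. Hence $\widetilde{\mathcal Q}/(2\tau_\xi)$ converges as a process to $q=\mathcal I[\Phi]$. The chain rule gives

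$$\partial_tq=\mathbf 1-(\mu+\eta)\,q-q\,(\mu+\eta).$$

As $-\eta$ has the law of $\eta$, this is (12), and (B) is proved. ∎

## 7. A martingale proof of the matrix Dufresne identity

Statement (C) is due to Rider and Valkó [14], who gave two proofs in the real case and sketched the complex one. One proof identifies the invariant law of a diffusion, and the other uses the Feynman-Kac formula and a matrix Bessel function. O'Connell [15] obtained the latter from an intertwining relation, and the kernel $p$ below appears in his work. Both papers use the Lyapunov exponents of the matrix BM.

We borrow instead from the enlargement of filtration arguments of [21] and [14]. There the conditional law of the integral, given the past, is computed *from* Dufresne's identity. We go in the opposite direction.

Drop the index $\nu$, and let $Z(t)=\int_0^tP\,\mathrm ds$. Take $\Gamma$ as in (13), independent of $B$. Its density is normalisable because $\nu>\mu-1$. We first prove that, for every $t$,

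$$Z(t)+\Lambda(t)^\dagger\,\Gamma^{-1}\Lambda(t)\overset{\text{(law)}}{=}\Gamma^{-1}. \tag{30}$$

### 7.1. An exponential martingale

On $\mathcal P$, the maps $z\mapsto z^{-1}$ and $z\mapsto M^\dagger zM$ have Jacobians $(\det z)^{-2\mu}$ and $\det(M^\dagger M)^\mu$. So for $M\in\mathrm{GL}_N(\mathbb F)$, the matrix $M^\dagger\Gamma^{-1}M$ has density $p(M^\dagger M,\cdot)$, where

$$p(y,z)=c\,(\det y)^{\nu}(\det z)^{-\nu-\mu}\,\mathrm e^{-\frac12\operatorname{tr}\{yz^{-1}\}}\quad\text{for }z\in\mathcal P,$$

and $p(y,z)=0$ otherwise. The two sides of (30) therefore have densities $\langle\rho(t)\rangle$ and $\rho(0)$ at $z\in\mathcal P$, where

$$\rho(t)=p\big(P(t),\,z-Z(t)\big).$$

Let $\zeta$ be the first time at which $z-Z\notin\mathcal P$. Since $Z$ increases, $\rho$ vanishes from $\zeta$ on. Before $\zeta$, put $K=(z-Z)^{-1}$ and $G=\Lambda K\Lambda^\dagger\in\mathcal H$. Then $\mathrm dK=KPK\,\mathrm dt$. Liouville's formula for $\det\Lambda$, together with (20), gives the Itô differentials

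$$\begin{aligned}\mathrm d\ln\det P&=2\operatorname{tr}\mathrm dB-2\nu N\,\mathrm dt,\\ \mathrm d\ln\det K&=\operatorname{tr}G\;\mathrm dt,\\ \mathrm d\operatorname{tr}\{PK\}&=2\operatorname{tr}\{G\,\mathrm dB\}+\big[2(\mu-\nu)\operatorname{tr}G+\operatorname{tr}\{G^2\}\big]\mathrm dt .\end{aligned}$$

Adding these with weights $\nu$, $\nu+\mu$ and $-\frac12$, we find

$$\boxed{\ \mathrm d\ln\rho=\operatorname{tr}\{(2\nu\mathbf 1-G)\,\mathrm dB\}-\tfrac12\operatorname{tr}\{(2\nu\mathbf 1-G)^2\}\,\mathrm dt\ } \tag{31}$$

By (4), $\rho$ is an exponential local martingale on $[0,\zeta)$.

Let $\zeta_n$ be the first time at which $\operatorname{tr}K\ge n$, so that $\zeta_n\uparrow\zeta$. A positive local martingale is a supermartingale, hence $\langle\rho(t\wedge\zeta_n)\rangle\le\rho(0)$. Also $\rho(t)\le\liminf_n\rho(t\wedge\zeta_n)$, so Fatou's lemma gives $\langle\rho(t)\rangle\le\rho(0)$ for every $z$. Both sides are probability densities in $z$, so they are equal almost everywhere. This proves (30).

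### 7.2. The limit of infinite length

By (30), $\operatorname{Prob}(\operatorname{tr}Z(t)>r)\le\operatorname{Prob}(\operatorname{tr}\Gamma^{-1}>r)$ for all $t$ and $r$. The increasing process $Z$ thus has a finite limit $Z(\infty)$ almost surely. By dominated convergence,

$$\int_n^{n+1}\big\langle\min(1,\operatorname{tr}P(s))\big\rangle\,\mathrm ds\longrightarrow0 .$$

So there are times $t_n\in[n,n+1]$ along which $\Lambda(t_n)\to0$ in probability. Taking $t=t_n$ in (30) gives $Z(\infty)\overset{\text{(law)}}{=}\Gamma^{-1}$, which is (C). ∎

*Remark.* Adding an independent anti-Hermitian white noise over $\mathbb F$ to $\eta$ in (8) changes neither the form of (20) nor $|\det\Lambda|$. The proof therefore also covers the non-Hermitian noises considered in [14] and [10].

## 8. Conclusion

For the isotropic white noise wire with $\beta=1$ or $2$, we have proved the representation of Grabsch and Texier as a limit in law at weak disorder, with $N$ and $L/\xi$ fixed. Its origin is Eq. (19): up to oscillating terms, the Gram matrix of the Dirichlet solutions is a BM with drift on positive matrices. The drift $\mu$ comes directly from the Itô term $\mathrm dB^2=\mu\,\mathbf 1\,\mathrm dt$.

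The proof of (A) uses no equation for $\mathcal S$, for $\mathcal Q$ or for the unitary factors, and hence no decoupling between them. It needs no effective noises and no prior knowledge of localisation. The factorisation (10) matters only when different lengths are compared, as in (B). The moments and the resolvent studied in [10] are applications of the limiting equation (12), and we have not revisited them.

## Appendix. Derivation of Eq. (18)

The argument is Smith's [2]. See also [10, Appendix A] and [12, Appendix D].

Let $\Psi_1$ and $\Psi_2$ be the Dirichlet solutions at energies $\varepsilon_1$ and $\varepsilon_2$. The potential cancels in the derivative of their Wronskian:

$$\big(\Psi_1'^\dagger\Psi_2-\Psi_1^\dagger\Psi_2'\big)'=(\varepsilon_2-\varepsilon_1)\,\Psi_1^\dagger\Psi_2 .$$

The same identity holds for the scattering states, which differ from $\Psi_1$ and $\Psi_2$ by right factors independent of $x$. Integrate it over $[0,L]$, and differentiate in $\varepsilon_2$ at $\varepsilon_2=\varepsilon_1$. With $\chi(L)=\mathbf 1+\mathcal S$ and $\chi'(L)=\mathrm ik(\mathcal S-\mathbf 1)$, this gives

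$$\int_0^L\chi^\dagger\chi\;\mathrm dx=\big[\chi'^\dagger\partial_\varepsilon\chi-\chi^\dagger\partial_\varepsilon\chi'\big]_{x=L}=2k\,\mathcal Q-\frac{\mathrm i}{2k}\big(\mathcal S-\mathcal S^\dagger\big).$$

By (17), the left hand side equals $4\xi\,A_-(t)^{-\dagger}\big(\int_0^tu^\dagger u\,\mathrm ds\big)A_-(t)^{-1}$. Dividing by $2\xi$ yields (18).

## References

[1] E. P. Wigner, Phys. Rev. **98**, 145 (1955).

[2] F. T. Smith, Phys. Rev. **118**, 349 (1960).

[3] C. Texier, Physica E **82**, 16 (2016); arXiv:1507.00075.

[4] P. W. Brouwer, K. M. Frahm and C. W. J. Beenakker, Phys. Rev. Lett. **78**, 4737 (1997).

[5] W. G. Faris and W. J. Tsay, SIAM J. Appl. Math. **54**, 443 (1994).

[6] A. Comtet and C. Texier, J. Phys. A **30**, 8017 (1997).

[7] C. Texier and A. Comtet, Phys. Rev. Lett. **82**, 4220 (1999).

[8] D. Dufresne, Scand. Actuar. J. **1990**, 39 (1990).

[9] C. W. J. Beenakker and P. W. Brouwer, Physica E **9**, 463 (2001).

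[10] A. Grabsch and C. Texier, *Wigner-Smith matrix, exponential functional of the matrix Brownian motion and matrix Dufresne identity*, J. Phys. A **53**, 425003 (2020); arXiv:2002.12077. Equation numbers refer to the arXiv version.

[11] T. Gautié, J.-P. Bouchaud and P. Le Doussal, *Matrix Kesten recursion, inverse-Wishart ensemble and fermions in a Morse potential*, arXiv:2101.08082.

[12] Y. V. Fyodorov, *The $N$-channel white-noise Schrödinger operator in all three Dyson classes. I*, arXiv:2611.21067.

[13] J. R. Norris, L. C. G. Rogers and D. Williams, *Brownian motions of ellipsoids*, Trans. Amer. Math. Soc. **294**, 757 (1986).

[14] B. Rider and B. Valkó, *Matrix Dufresne identities*, Int. Math. Res. Not. **2016**, 174 (2016); arXiv:1409.1954.

[15] N. O'Connell, *Interacting diffusions on positive definite matrices*, arXiv:1910.03389.

[16] R. Z. Khasminskii, Kybernetika **4**, 260 (1968).

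[17] S. Bachmann and W. De Roeck, *From the Anderson model on a strip to the DMPK equation and random matrix theory*, arXiv:0912.1574.

[18] B. Valkó and B. Virág, *Random Schrödinger operators on long boxes, noise explosion and the GOE*, arXiv:0912.0097.

[19] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence*, Wiley (1986).

[20] N. Ikeda and S. Watanabe, *Stochastic Differential Equations and Diffusion Processes*, 2nd ed., North-Holland (1989).

[21] H. Matsumoto and M. Yor, *A relationship between Brownian motions with opposite drifts via certain enlargements of the Brownian filtration*, Osaka J. Math. **38**, 383 (2001).
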